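# NONLINEAR PERTURBATION OF LARGE RANDOM TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A small enough Lipschitz perturbation of the objective leaves the unique solution of a linear program in place, but the admissible size may vanish as the program grows. We determine, up to constant factors, both this threshold and the displacement beyond it for a random $n\times n$ transportation problem. The marginals are uniformly random. The costs are independent and nonnegative, with a common bounded density that is bounded away from zero near the origin. Basic costs and flows are scaled to be of order one, and distances are measured in the 1-norm. The following hold in probability. (a) The feasible points with excess cost at most $\delta^{5/2}n$ extend to a distance of order $\delta n$ from the solution, for $1/n\le\delta\le1$. (b) The worst Lipschitz perturbation of size $\epsilon\le1$ has a threshold of order $n^{-3/2}$, above which it moves the solution by order $\epsilon^{2/3}n$. (c) The least-norm perturbation has a threshold of order $n^{-5/4}$, above which, for small $\epsilon$, it moves the solution by order $\epsilon^{4/5}n$. The same is true of every perturbation $\sum h(x_{ij})$ with $h$ strictly convex and $h'$ Lipschitz.

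Key words: Linear Programming, Perturbation, Sharp Minima, Transportation Problem, Random Spanning Trees.

AMS Subject Classifications: 90C05, 90C08, 90C31, 60C05

---

The subject of this paper is the transportation problem

$$(1)\qquad \text{Minimize } px \quad\text{subject to}\quad x\in S=\Big\{x\ge0 \;\Big|\; \sum_j x_{ij}=a_i,\ \sum_i x_{ij}=b_j\Big\}$$

with $n$ rows $i$ and $n$ columns $j$. Two assumptions on the data are in force throughout.

(A) $p_{ij}=n\zeta_{ij}$, where the $\zeta_{ij}$ are independent copies of a nonnegative variable $\zeta$. Its density $\rho$ is bounded, and is bounded away from zero on some interval $[0,t_0]$. Uniform and exponential costs are examples.

(B) The pair $(a,b)$ is independent of $p$ and has density proportional to $\exp(-\sum a_i)$ on the cone $\{a,b\ge0,\ \sum a_i=\sum b_j\}$. Equivalently, $a$ and $b$ are independent uniformly distributed probability vectors, multiplied by a common independent Gamma factor with mean and variance $2n-1$.

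Almost surely (1) has a unique solution $\bar x$. We compare it with the solutions of

$$(2)\qquad \text{Minimize } px+\epsilon f(x)\quad\text{subject to}\quad x\in S.$$

The norm $\|\cdot\|$ is always the 1-norm, so $\|\bar x\|$ is close to $2n$.

Mangasarian and Meyer [13] proved that Lipschitz perturbations of a linear program are exact for small $\epsilon$. Their tool was the sharp minimum property (see also [5]), which here reads

$$(3)\qquad p(x-\bar x)\ge\alpha\|x-\bar x\|\quad\text{for all }x\in S$$

with some $\alpha>0$. The least-norm choice $f(x)=\frac12x^Tx$ underlies the iterative method of [12], and the theory was extended to convex programs in [9]. In [10] the quadratic threshold is expressed through the vertices of $S$, and the rate at which the cost departs from the minimum just beyond it is bounded. For Gaussian costs the threshold is estimated in [8], and in [7] its order is found for the assignment problem and certain other 0/1 polytopes. Since the threshold tends to zero with the size of the problem, one also needs to know how far the solution moves when $\epsilon$ exceeds it.

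That depends on the growth of $px$ at large distances, where (3) says little. Aldous and Percus [3] proposed to classify random optimization problems by the exponent of this growth. They found the exponent 2 for spanning trees, proved in [2], and predicted 3 for matchings and tours. The exponent of (1) turns out to be $5/2$. To our knowledge this exponent is new, as are the perturbation laws that go with it.

Theorem 1 treats separable perturbations, including the least-norm one, and gives the displacement $\epsilon^{4/5}n$. Theorem 2 gives the growth exponent at every scale. Theorem 3 treats arbitrary Lipschitz perturbations and gives the displacement $\epsilon^{2/3}n$. Corollary 1 identifies the orders of the two thresholds. All results are up to constant factors, and we do not decide whether (B) can be replaced by other continuous laws.

The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and on the function $h$ of Theorem 1. We view the pairs $e=(i,j)$ as edges on the set $V$ of rows and columns. The optimal basis is a spanning tree $T$, whose graph distance we denote by $d$. Let $u_i,v_j$ be the optimal dual variables, and put $y_{ij}=u_i+v_j$ and $r_{ij}=p_{ij}-y_{ij}\ge0$. For $e\notin T$ let $\chi_e$ equal $1$ on $e$, alternately $-1$ and $1$ on the path of $T$ joining the ends of $e$, and $0$ elsewhere. For $x\in S$,

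$$(4)\qquad x-\bar x=\sum_{e\notin T}x_e\chi_e,\qquad p(x-\bar x)=\sum_{e\notin T}r_ex_e.$$

An informal count explains the exponents. The $k$ smallest nonbasic reduced costs are at most about $k/n$. Their cycles cover about $k$ paths of $T$, each of length about $L=\sqrt{n/k}$. The flow along such a path can change by about $1/L$ before a basic variable vanishes. A displacement of order $k$ therefore costs about $k(k/n)/L=n(k/n)^{5/2}$. Along one path a Lipschitz perturbation can gain $\epsilon L$ per unit of flow, while a separable one gains only $\epsilon\sqrt L$ because of cancellation. Equating these gains with $k/n$ gives $k/n=\epsilon^{2/3}$ and $k/n=\epsilon^{4/5}$.

The following substitute for (3), proved in the Appendix, is the source of all our upper bounds on distances.

**Lemma 1.** For $\delta\ge1/n$ the random variable

$$W(\delta)=\max_{x\in S}\big\{\|x-\bar x\|-2\delta^{-3/2}p(x-\bar x)\big\}$$

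satisfies $E\,W(\delta)\le C\delta n$.

We also use some consequences of Lemmas 2, 3 and 5 of the Appendix. Given $T$ and $p$, the basic flows are independent exponential variables of mean 1. There is an event $\Omega$, determined by $y$ and of probability at least $1-Ce^{-cn}$, on which

$$(5)\qquad P(r_e\le t\mid T,y,\bar x)\le Ct/n\quad(e\notin T,\ t>0),\qquad E[d(i,j)\mid y]\le C\sqrt n.$$

**Theorem 1.** Let $f(x)=\sum_{i,j}h(x_{ij})$, where $h$ is strictly convex on $[0,\infty)$ and $h'$ is Lipschitz. Let $x(\epsilon)$ be the solution of (2).

(a) For every $\epsilon>0$,
$$E\,p(x(\epsilon)-\bar x)\le C\epsilon^2n,\qquad P(x(\epsilon)\ne\bar x)\le C\epsilon n^{5/4}+Ce^{-cn}.$$

(b) For $n^{-5/4}\le\epsilon\le1$ we have $E\|x(\epsilon)-\bar x\|\le C\epsilon^{4/5}n$.

(c) For every $\eta>0$ there is a $K$ with the following property. If $Kn^{-5/4}\le\epsilon\le1/K$, then with probability at least $1-\eta$
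$$\|x(\epsilon)-\bar x\|\ge\epsilon^{4/5}n/K,\qquad p(x(\epsilon)-\bar x)\ge\epsilon^2n/K,$$
and at least $\epsilon^{4/5}n/K$ of the positive components of $\bar x$ vanish in $x(\epsilon)$.

**Proof.** The total flow is constant on $S$, so here and in the Appendix we may take $h(0)=h'(0)=0$.

(a) Fix $e=(i,j)$. Write $m=(a,b)$, and let $m_e$ be the marginals of a unit flow on $e$. Let $\Phi(m)$ be the minimum in (2) under the added constraint $x_e=0$, with the value $\infty$ if this is infeasible. Then $\Phi$ is convex and does not depend on $p_e$, and $x_e(\epsilon)$ is the unique minimizer over $t\ge0$ of
$$p_et+\epsilon h(t)+\Phi(m-tm_e).$$
For $m$ interior to the cone in (B), let $-\theta(m)$ be the right derivative of $\Phi(m-tm_e)$ at $t=0$. Put $\theta(m)=\infty$ if $\Phi(m)=\infty$.

The feasible values of $t$ form an interval with right end $\min(a_i,b_j)$. Hence, up to a null set, $x_e(\epsilon)>s$ if and only if $m-sm_e$ lies in the cone and $p_e+\epsilon h'(s)<\theta(m-sm_e)$. Translation by $sm_e$ multiplies the density in (B) by $e^{-s}$. Therefore
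$$P(x_e(\epsilon)>s)=e^{-s}P\big(p_e+\epsilon h'(s)<\theta(m)\big).$$
The cost $p_e$ is independent of $\theta(m)$ and has density at most $C/n$. With $q_e=P(x_e(\epsilon)>0)$ we obtain
$$e^{-s}\big(q_e-C\epsilon h'(s)/n\big)\le P(x_e(\epsilon)>s)\le e^{-s}q_e.$$

Integrating the right inequality gives $\sum_eq_e\ge E\sum_ex_e(\epsilon)=2n-1$. Integrating the left one against $h'(s)$ and summing over $e$ then gives
$$Ef(x(\epsilon))\ge(2n-1)\int_0^\infty h'(s)e^{-s}ds-C\epsilon n=Ef(\bar x)-C\epsilon n.$$
The first assertion follows, because $p(x(\epsilon)-\bar x)\le\epsilon\big(f(\bar x)-f(x(\epsilon))\big)$.

Define $\varphi$ on $V$, up to a constant, by

$$(6)\qquad \varphi(i)-\varphi(j)=h'(\bar x_{ij})\quad\text{for }(i,j)\in T.$$

The point $\bar x$ satisfies the Karush-Kuhn-Tucker conditions of (2) if $\epsilon(\varphi(i)-\varphi(j))\le r_{ij}$ for all $(i,j)\notin T$. Given $T$ and $y$, the difference $\varphi(i)-\varphi(j)$ is an alternating sum of $d(i,j)$ independent, identically distributed terms. Its mean absolute value is thus at most $C\sqrt{d(i,j)}$. By (5), the probability that $\Omega$ holds and the condition fails for a given pair is at most $C\epsilon n^{1/4}/n$. Summing over the $n^2$ pairs completes (a).

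(b) Apply Lemma 1 with $\delta=\epsilon^{4/5}$ and use (a).

(c) The first and third assertions are Lemma 6 of the Appendix. Apply that lemma with $\eta/2$, and call its constant $K_0$. Take $\delta=\kappa\epsilon^{4/5}$, which is at least $1/n$ once $K$ is large. For small enough $\kappa$, Lemma 1 gives $W(\delta)\le\epsilon^{4/5}n/(2K_0)$ with probability at least $1-\eta/2$. When both events occur,
$$p(x(\epsilon)-\bar x)\ge\delta^{3/2}\epsilon^{4/5}n/(4K_0)=\kappa^{3/2}\epsilon^2n/(4K_0).\qquad\square$$

The points $x(\epsilon)$ show that Lemma 1 cannot be improved. To state this, let
$$R(t)=\max\{\|x-\bar x\| \mid x\in S,\ p(x-\bar x)\le t\}.$$

**Theorem 2.** Let $1/n\le\delta\le1$. Then $E\,R(\delta^{5/2}n)\le C\delta n$. For every $\eta>0$ there is a $K$, independent of $\delta$, such that for $n\ge K$
$$P\big(R(\delta^{5/2}n)\ge\delta n/K\big)\ge1-\eta.$$

**Proof.** The upper bound follows from $R(\delta^{5/2}n)\le W(\delta)+2\delta n$.

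Let $K_0$ be the constant of Theorem 1(c) for $h(t)=t^2/2$ and $\eta/2$. For large $n$ the interval $[K_0n^{-5/4},1/K_0]$ is nonempty, and it contains an $\epsilon$ within a factor $K_0$ of $\delta^{5/4}$. By Theorem 1 and Markov's inequality there is a $K_1\ge1$, depending on $\eta$, such that with probability at least $1-\eta$
$$\|x(\epsilon)-\bar x\|\ge\delta n/K_1,\qquad p(x(\epsilon)-\bar x)\le K_1\delta^{5/2}n.$$
The feasible point $\bar x+(x(\epsilon)-\bar x)/K_1$ gives the lower bound. $\square$

We turn to general perturbations. Call $f$ *1-Lipschitz* if $|f(x)-f(x')|\le\|x-x'\|$ on $S$. Such an $f$ need not be convex, and it may be chosen after the data are known.

**Theorem 3.** (a) For each $\epsilon>0$ there is a random variable $D$ such that, for every 1-Lipschitz $f$, every global solution of (2) lies within distance $D$ of $\bar x$. It satisfies
$$P(D>0)\le C\epsilon n^{3/2}+Ce^{-cn},$$
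and $E\,D\le C\epsilon^{2/3}n$ when $\epsilon\ge n^{-3/2}$.

(b) For every $\eta>0$ there is a $K$ with the following property. If $Kn^{-3/2}\le\epsilon\le1$, then with probability at least $1-\eta$ there is a convex 1-Lipschitz $f$ for which every solution of (2) is at distance at least $\epsilon^{2/3}n/K$ from $\bar x$.

**Proof.** (a) A solution $x$ of (2) satisfies $p(x-\bar x)\le\epsilon\|x-\bar x\|$. Let $D$ be the maximum of $\|x-\bar x\|$ over the points of $S$ with this property. With $\delta=(4\epsilon)^{2/3}$ we have $D\le W(\delta)+D/2$, and Lemma 1 bounds $E\,D$. By (4), $D=0$ unless $r_{ij}\le\epsilon(d(i,j)+1)$ for some $(i,j)\notin T$. The bound on $P(D>0)$ now follows from (5).

(b) Let $K_0\ge1$ be the constant of Theorem 2 and put $\delta=(\epsilon/(2K_0))^{2/3}$. For large $K$ that theorem applies. With probability at least $1-\eta$ it provides an $x^*\in S$ with
$$\|x^*-\bar x\|\ge\delta n/K_0,\qquad p(x^*-\bar x)\le\delta^{5/2}n\le\tfrac\epsilon2\|x^*-\bar x\|.$$
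Take $f(x)=\|x-x^*\|$. Any solution $x$ of (2) has $\epsilon\|x-x^*\|\le p(x^*-x)\le p(x^*-\bar x)$. Hence $\|x-\bar x\|\ge\frac12\|x^*-\bar x\|$. $\square$

**Example 1.** Some assumption on the marginals is needed. Take $a_i=b_j=1$ and let $\zeta$ be exponential with mean 1. Consider the cost matrices whose entries all exceed $2\epsilon$, a set of probability $e^{-2\epsilon n}$. As in [7], subtract $2\epsilon$ from the entries of the optimal permutation. This map is one-to-one, is piecewise a translation, and does not decrease the density. Its image satisfies (3) with $\alpha=\epsilon$. For the assignment problem, Lipschitz perturbations are therefore exact up to order $1/n$ at least, and Theorem 3(b) fails.

**Corollary 1.** Under (A) and (B), let $\alpha$ be the largest constant in (3). Let $\bar\epsilon$ be the supremum of the $\epsilon$ for which $x(\epsilon)=\bar x$ in Theorem 1. For every $\eta>0$ there is a $K$ such that, for $n\ge K$, both $n^{3/2}\alpha$ and $n^{5/4}\bar\epsilon$ lie in $[1/K,K]$ with probability at least $1-\eta$.

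**Proof.** In the proof of Theorem 3, $D>0$ exactly when $\alpha\le\epsilon$. The two parts of that theorem therefore bound $\alpha$. The values of $\epsilon\ge0$ for which $\bar x$ solves (2) form an interval, so parts (a) and (c) of Theorem 1 bound $\bar\epsilon$. $\square$

## Appendix

We may assume that $n$ is large, since small $n$ is absorbed in the constants.

Conditioning on the optimal basis, as in Lemma 2, goes back to [6]. A related passage to dual variables is used for the assignment problem in [14]. Lemma 5 follows the branch-by-branch construction of random trees in [1], and the scale $\sqrt n$ for spanning trees of graphs with linear minimum degree is established in [4]. Our graphs may have vertices of small degree, so we prove the estimates we need.

Put $\sigma(t)=P(\zeta>t)$.

**Lemma 2.** (a) Given $T$ and $p$, the $\bar x_e$, $e\in T$, are independent exponential variables of mean 1.

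(b) Given $y$, the probability of a spanning tree $T$ is proportional to $\prod_{e\in T}w_e$, where $w_e=\rho(y_e/n)/\sigma(y_e/n)$.

(c) Given $T$, $y$ and $\bar x$, the variables $r'_e=-n\log\big(\sigma(p_e/n)/\sigma(y_e/n)\big)$, $e\notin T$, are independent and exponential with mean $n$.

**Proof.** Almost surely no basis is primal or dual degenerate, so exactly one spanning tree is both primal and dual feasible.

Fix a tree. The map from its flows to $(a,b)$, with one coordinate omitted, has determinant $\pm1$, and the sum of the flows is $\sum a_i$. All trees therefore have the same probability of being primal feasible. On that event the flows have the law in (a), independently of $p$.

With $u_1=0$, the map from $(u,v)$ to the costs on the tree also has determinant $\pm1$. Dual feasibility means $p_e>y_e$ off the tree. So the joint density of $T$ and $(u,v)$ is proportional to
$$\prod_{e\in T}\rho(y_e/n)\prod_{e\notin T}\sigma(y_e/n),$$
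which gives (b). The remaining costs are independent and conditioned to exceed $y_e$, which gives (c). $\square$

Decrease $t_0$ so that $\sigma(t_0)\ge1/2$. Let $G$ be the graph of the pairs with $y_e>0$. It contains $T$. Order the rows by decreasing $u_i$ and the columns by decreasing $v_j$. The neighbors in $G$ of any vertex then form an initial segment of the opposite side.

**Lemma 3.** There is a $\gamma_0>0$ such that the following event $\Omega$ has probability at least $1-Ce^{-cn}$: all $y_e$ are at most $nt_0/2$, and each of the first $\lceil\gamma_0n\rceil$ rows is joined in $G$ to each of the first $\lceil\gamma_0n\rceil$ columns.

**Proof.** Put $\gamma_1=\frac12P(\zeta\le t_0/8)$ and $m=\lceil\gamma_0n\rceil$. Take $\gamma_0<\gamma_1$ small and then $\Lambda$ large. The following hold with probability at least $1-Ce^{-cn}$.

(i) Any $\gamma_1n$ or more of the $a_i$ have a larger sum than any $m$ of the $b_j$, and likewise with $a$ and $b$ exchanged.

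(ii) Every row and column of $p$ has at least $\gamma_1n$ entries not exceeding $nt_0/8$.

(iii) Every $m\times m$ submatrix of $p$ has an entry not exceeding $\Lambda$.

Statements (i) and (ii) follow from Chernoff bounds, on writing a uniform probability vector as normalized independent exponentials. Statement (iii) fails with probability at most $4^n(1-c\Lambda/n)^{m^2}$.

Normalize the dual variables so that the $m$th largest $u_i$ is 0. By (iii), fewer than $m$ columns have $v_j>\Lambda$. Rows with $u_i<-\Lambda$ send flow only to these columns, so by (i) there are fewer than $\gamma_1n$ such rows. Columns with $v_j<0$ receive flow only from rows with $u_i>0$, so there are fewer than $\gamma_1n$ such columns.

The last fact gives the second property of $\Omega$, since almost surely no $y_e$ is zero. By (ii), all $u_i\le nt_0/8$ and all $v_j\le nt_0/8+\Lambda$, which gives the first. $\square$

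We call the rows and columns named in Lemma 3 the *core*. The ratio $\rho/\sigma$ lies between $c$ and $C$ on $[0,t_0]$ and vanishes on the negative axis. Hence on $\Omega$ we have $c\le w_e\le C$ on $G$ and $w_e=0$ off $G$. For $e\notin T$, the quantity $r'_e/n$ is the integral of $\rho/\sigma$ from $y_e/n$ to $p_e/n$, so

$$(7)\qquad r_e\ge c\min(r'_e,n),\qquad\text{and}\qquad r_e\le Cr'_e\ \text{ if }e\in G\text{ and }r'_e\le1.$$

This proves the first inequality of (5).

In the next two lemmas we condition on a value of $y$ in $\Omega$. Let $w(z)$ be the total weight of the edges at the vertex $z$, and let $\pi$ be the probability measure proportional to $w(z)$. The total weight has order $n^2$, so $\pi(z)\le C/n$. The *walk* is the Markov chain that leaves $z$ along $e$ with probability $w_e/w(z)$. It is reversible with respect to $\pi$.

Every edge $(i,j)$ of $G$ has an end with $\pi\ge c/n$. Indeed, either $i$ is a core row or $j$ is adjacent to all core rows. Consequently a path with $\ell\ge2$ vertices has $\pi$-measure at least $c\ell/n$.

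**Lemma 4.** (a) From any start, the walk avoids a set $U$ at times $1,\dots,t$ with probability at most $Ce^{-ct\pi(U)}$.

(b) If $F$ is a subtree of $G$ with vertex set $U$, then $P(F\subset T)$ lies between $c$ and $C$ times
$$\prod_{e\in F}w_e\cdot\frac{\sum_{z\in U}w(z)}{\prod_{z\in U}w(z)}.$$

**Proof.** At least a fraction $\gamma_0$ of the neighbors of any vertex lie in the core. So the first step enters the core with probability at least $c$. The second then reaches each core vertex of the other side with probability at least $c/n$. The third reaches each vertex $z$ of the appropriate side with probability at least $c\pi(z)$. The transition matrix $\Pi$ thus satisfies $\Pi^3(z',z)+\Pi^4(z',z)\ge c\pi(z)$ for all $z',z$. This gives (a). It also shows that the second largest eigenvalue of $\Pi$ is at most $1-c$.

Let $N$ be the symmetric matrix with entries $w_{zz'}/\sqrt{w(z)w(z')}$, which is similar to $\Pi$. Since every edge has an end of weight at least $cn$, the sum of the squared entries of $N$ is at most
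$$\frac Cn\sum_{(i,j)\in G}w_{ij}\Big(\frac1{w(i)}+\frac1{w(j)}\Big)\le C.$$

Let $N_U$ be $N$ with the rows and columns of $U$ deleted, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. They lie in $[-1,1]$, their sum is 0, and their squares sum to at most $C$. By interlacing, $\lambda_2\le1-c$. Expanding the logarithm shows that $\prod_{t\ge2}(1-\lambda_t)$ lies between $c$ and $C$.

Part (a) gives $1-\lambda_1\ge c\pi(U)$. The Rayleigh quotient of the vector $(\sqrt{w(z)})$ gives $1-\lambda_1\le\pi(U)/(1-\pi(U))$, and also $\lambda_1\ge0$. Hence
$$c\,\pi(U)\le\det(I-N_U)\le C\pi(U),$$
which holds for $U=V$ as well.

By the matrix-tree theorem, the spanning trees containing $F$ have total weight
$$\prod_{e\in F}w_e\prod_{z\notin U}w(z)\cdot\det(I-N_U).$$
Dividing by the same expression for a single vertex gives (b). $\square$

Let $F$ be the subtree of $T$ spanned by $k$ marked vertices, and let $|F|$ be its number of edges. Its *nodes* are the marked vertices and the vertices of degree at least three in $F$. They divide $F$ into at most $2k$ paths, called *segments*.

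A random vertex is *$K$-spread* if it takes each value with probability at most $K/n$ and always has at least $n/K$ neighbors in $G$. A uniform core row or core column is $(1/\gamma_0)$-spread.

**Lemma 5.** Let $z_1,z_2,\dots$ be $K$-spread vertices, independent of each other and of $T$. Let $F_k$ be the subtree spanned by the first $k$ of them. The following hold for $3\le k\le cn$, with constants that may also depend on $K$.

(a) $E\,d(z,F_k)^2\le Cn/k$ for every vertex $z$, and $E|F_k|\le C\sqrt{nk}$.

(b) For every integer $s\ge1$, $P(d(z_1,z_2)<s)\le Cs^2/n$.

(c) For every integer $s\ge1$, the expected number of segments of $F_k$ shorter than $s$ is at most $6+Cks\sqrt{k/n}$.

**Proof.** The law of each $z_t$ is at most $C\pi$. Given $z_1,\dots,z_t$ and $F_t$, the tree $T$ is conditioned only to contain $F_t$. Let $U$ be the vertex set of $F_t$. Call the path of $T$ from $z_{t+1}$ to $U$ the $t$th *branch*, and let $\ell_t$ be its length.

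We use two descriptions of the branch. By Wilson's theorem [16], [11, Chapter 4], the path of $T$ from a vertex to $U$ has the law of the loop erasure of the walk from that vertex stopped on $U$. By Lemma 4(b), the branch equals a given path $Q$ with probability at most $C(1+\pi(Q\setminus U)/\pi(U))$ times the probability that the walk follows $Q$.

The walk from $z_{t+1}$ visits $U$ before time $s$ with probability at most $Cs\pi(U)$. The second description therefore gives

$$(8)\qquad P(\ell_t<s\mid z_1,\dots,z_t,F_t)\le Cs\big(\pi(F_t)+s/n\big).$$

The case $t=1$ is (b).

We next show that

$$(9)\qquad E\,\pi(F_k)^{-2}\le Cn/k.$$

Put $L=\sqrt{n/k}$ and $s=\lfloor c_1L\rfloor$ with $c_1$ small. The restriction $k\le cn$ ensures $s\ge2$. While $\pi(F_t)\le1/L$, (8) shows that the next branch has length at least $s$ with conditional probability at least $1/2$. It then adds at least $cs/n$ to the measure. By Chernoff's bound, $P(\pi(F_k)<c/L)\le Ce^{-ck}$.

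Moreover $\pi(F_k)\ge c/n$ always. If $\pi(F_k)\le q$, then all $k-1$ branches are shorter than $Cqn$, and by (8) this has probability at most $(C_1q^2n)^{k-1}$. Write the expectation in (9) as $\int 2q^{-3}P(\pi(F_k)<q)\,dq$. Use the last estimate for $q\le(2C_1n)^{-1/2}$, the Chernoff estimate from there up to $c/L$, and the trivial bound above $c/L$. The total is at most $Cn2^{-k}+Cne^{-ck}+CL^2$, which proves (9).

Wilson's theorem, Lemma 4(a) and (9) give the first part of (a). In particular $E\ell_t\le C\sqrt{n/t}$ for $t\ge3$.

It remains to bound the first two branches. The walk is self-avoiding for $\ell$ steps with probability at most $Ce^{-c\ell^2/n}$, because its second half must avoid its first half. The second description, averaged over $z_1$, gives
$$P(d(z_1,z_2)=\ell)\le C\frac{\ell+1}{n}e^{-c\ell^2/n}.$$
Thus $E\,d(z_1,z_2)\le C\sqrt n$, and the same holds for $d(z_1,z_3)$. Summing the branch lengths completes (a).

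For (c), reversibility and Lemma 4(a) show that the branch ends at a given $z\in U$ with probability at most
$$C\pi(z)\sum_{m\ge0}P(\text{the walk from $z$ avoids $U$ at times }1,\dots,m)\le\frac{C}{n\,\pi(U)}.$$
At most $4ts$ vertices of $F_t$ lie at distance less than $s$ from a node. Call step $t$ bad if the branch ends at such a vertex or if $\ell_t<s$. We may suppose $s\le\sqrt{nk}$, since (c) is otherwise trivial. By (8), (9) and (a), a step with $3\le t<k$ is bad with probability at most $Cs\sqrt{k/n}$. Only bad steps create segments shorter than $s$, and each creates at most three. $\square$

Part (a) with $k=3$ proves the second inequality of (5).

One deterministic remark is needed. Let $x\in S$ and $\Delta=x-\bar x$, and let $F$ be a subtree spanned by marked vertices. The *foot* of a vertex is the vertex of $F$ nearest to it. Let $Q$ be a path inside a segment, with consecutive edges $e_1,e_2,\dots$. Let $\iota(Q)$ be the sum of $x_e$ over those $e\notin T$ that have an end whose foot is interior to $Q$. The cycle of any other $e\notin T$ contains all or none of the edges of $Q$. So (4) gives

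$$(10)\qquad |(-1)^s\Delta_{e_s}-(-1)^t\Delta_{e_t}|\le\iota(Q)\quad\text{for all }s,t.$$

**Proof of Lemma 1.** We always have $0\le W(\delta)\le2\|\bar x\|$, and $\|\bar x\|$ is independent of $y$ with mean $2n-1$. This disposes of the complement of $\Omega$, and of all $\delta$ above any fixed constant. We therefore condition on $y\in\Omega$, put $k=\lceil\delta n\rceil+2$ and $L=\sqrt{n/k}$, and assume $k\le cn$.

Let $F$ be spanned by $k$ independent uniform core rows. For $e=(i,j)\notin T$ put
$$\ell(e)=d(i,F)+d(j,F)+2L.$$
Call $e$ *special* if $r_e\le\ell(e)/L^3$, and *ordinary* otherwise. By (5) and Lemma 5(a),
$$E\sum_{e\text{ special}}\ell(e)\le\frac{C}{nL^3}\,E\sum_{e\notin T}\ell(e)^2\le\frac{Cn}L=CkL.$$
Since $\ell(e)\ge2L$, the expected number of special edges is at most $Ck$.

Mark also the ends of all special edges, and let $F'$ be the subtree spanned by all the marks. Then $E|F'|\le CkL$. We can therefore cut the segments of $F'$ into pieces of at most $L$ edges, with an expected number of pieces at most $Ck$.

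Split the edges of each piece into two classes, those in odd and those in even position. Put
$$Z=\sum_{\text{nonempty classes }Y}|Y|\min_{e\in Y}\bar x_e.$$
The classes were chosen without reference to the flows. By Lemma 2(a) each term has conditional mean 1, so $E\,Z\le Ck$.

Now let $x\in S$, and write $\Delta_e^-=\max(-\Delta_e,0)$. The components of $\Delta$ sum to zero and are nonnegative off $T$. Hence $\|\Delta\|=2\sum_{e\in T}\Delta_e^-$.

The edges of $T\setminus F'$ lie only on cycles of ordinary edges. Their contribution to $\sum\Delta_e^-$ is at most $\sum_{\text{ordinary}}x_e(\ell(e)-2L)$.

If $e$ and $e'$ belong to the same class of a piece $Q$, then (10) and $x_{e'}\ge0$ give $\Delta_e^-\le\bar x_{e'}+\iota(Q)$. A special edge contributes to no $\iota(Q)$, and an ordinary edge contributes to at most two. So the edges of $F'$ contribute at most $Z+2L\sum_{\text{ordinary}}x_e$.

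Adding the two contributions and using (4),
$$\tfrac12\|\Delta\|\le Z+\sum_{\text{ordinary}}\ell(e)x_e\le Z+L^3p\Delta\le Z+\delta^{-3/2}p\Delta.$$
Thus $W(\delta)\le2Z$. $\square$

**Lemma 6.** Let $f$ be as in Theorem 1. For every $\eta>0$ there is a $K$ with the following property. If $Kn^{-5/4}\le\epsilon\le1/K$, then with probability at least $1-\eta$ both $\|x(\epsilon)-\bar x\|$ and the number of $e\in T$ with $x_e(\epsilon)=0$ are at least $\epsilon^{4/5}n/K$.

**Proof.** Write $x=x(\epsilon)$ and $\Delta=x-\bar x$. Call $e\in T$ *empty* if $x_e=0$.

Put $\beta=1/100$, and let $\gamma\le1/100$ be a small absolute constant, fixed in Step 2. Constants $\mu,\theta_1,\kappa,A,\theta_2,B,K_1,\theta_3$, depending on $\eta$, will be chosen in this order. Set
$$k=\lfloor n(\epsilon/A)^{4/5}\rfloor,\qquad L=\sqrt{n/k},\qquad H=\kappa\sqrt L.$$
Choosing $K$ last makes both $k$ and $L$ as large as we wish. We then have $AL^{-5/2}\le\epsilon\le3AL^{-5/2}$.

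The words "we may assume" mean that an event of probability at most $\eta$ is discarded. This happens a bounded number of times, so it suffices at the end to replace $\eta$ by a fixed fraction of itself. By Lemma 3 and parts (a) and (b) of Theorem 1, we may assume that $\Omega$ holds and that

$$(11)\qquad p\Delta\le CA^2nL^{-5}/\eta,\qquad\|\Delta\|\le CA^{4/5}k/\eta.$$

*Step 1. A sample of edges with small reduced cost.* By Lemma 2(a), $E[a_i\mid T]$ is the degree of $i$ in $T$. Also $Ea_i^2\le8$, and the same facts hold for columns. Therefore

$$(12)\qquad E\sum_{z\in V}\deg_T(z)^2\le16n.$$

Given $y$, each edge between core vertices lies in $T$ with probability at least $c/n$, by Lemma 4(b). In a weighted random spanning tree these events are pairwise negatively correlated [11, Chapter 4]. By Chebyshev's inequality we may assume that $T$ has at least $cn$ such edges.

The vertices of a maximal matching $M$ among these edges cover all of them. By (12) and the Cauchy-Schwarz inequality we may assume $|M|\ge\mu n$. We choose $M$ as a function of $T$ and $y$, and denote its sets of rows and columns by $I_M$ and $J_M$.

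Attach to each of the $n^2$ pairs a Poisson process of rate $1/n$, whose first point is $r'_e$ when $e\notin T$. By Lemma 2(c) these processes can be taken independent of each other and of $(T,y,\bar x)$. Their superposition is a sequence of *arrivals* of rate $n$, labeled by independent uniform pairs.

The first $k$ arrivals with labels in $I_M\times J_M$ are the *test edges*. Given $(T,y,\bar x)$ they are independent and uniform on $I_M\times J_M$. We may assume that they are among the first $k_1=\lceil2k/\mu^2\rceil$ arrivals, and that those occur by time $2k_1/n\le1$. By (7), every test edge satisfies

$$(13)\qquad r_e\le C\mu^{-2}L^{-2}.$$

This includes test edges in $T$, for which $r_e=0$.

Root $T$ and list $V$ in depth-first order, always visiting first a child that is matched to its parent. Partners in $M$ are then adjacent in the list. The descendants of any vertex form an interval of the list. Hence, for any sequence of vertices taken in list order, each edge of $T$ lies on at most two of the paths joining consecutive terms.

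*Step 2. Three properties of the sample.* List the $k$ test rows in this order, with repetitions, and put $s=\lceil\theta_1L\rceil$. By Lemma 5(b), the expected number of pairs among the first $k_1$ arrivals whose rows are in the core and at distance less than $s$ is at most $C\theta_1^2k/\mu^4$.

For two vertices at distance at least $s$, the values of the function $\varphi$ in (6) differ by an alternating sum of at least $s$ independent copies of a nonconstant variable. By the Berry-Esseen theorem, this sum has absolute value at most $10H$ with probability at most $C(H+1)/\sqrt s$. Choosing $\theta_1$ and then $\kappa$ small, we may assume:

(P1) At most $k/2$ pairs of consecutive test rows have $\varphi$-values within $10H$ of each other.

Since $\epsilon H\ge A\kappa L^{-2}$, we can choose $A$ so that (13) gives $r_e\le\epsilon H$ for all test edges. As $H$ is large, Markov's inequality lets us assume:

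(P2) $h'(a_i)\le H$ for all but $\beta k$ test edges $(i,j)$, and $h'(\bar x_e)\le H$ for all but a fraction $\beta/2$ of the edges of $M$.

Put $\nu=\lfloor2\gamma k\rfloor$. Call a function $g$ on $V$ *simple* if $g-\varphi$ changes value at most $\nu$ times along the list. Consider the events $\{g(i)\in Y,\ g(j)\in Y'\}$, where $g$ is simple and $Y,Y'$ are intervals.

On $2k$ given vertices, the set $\{g\in Y\}$ is determined by their division into $\nu+1$ runs of constant $g-\varphi$, together with the numbers of vertices of each run that fall below and above $Y$. Our events therefore cut out at most
$$\Gamma=\binom{2k+\nu+1}{\nu+1}^6$$
subsets of any $2k$ pairs. Fix $\gamma$ so small that $\Gamma\le e^{\beta^2k/16}$ for large $k$.

The Vapnik-Chervonenkis inequality [15] applies to $k\ge2/\beta^2$ independent samples. It says that, with probability at least $1-4\Gamma e^{-\beta^2k/8}$, every event of such a class has frequency within $\beta$ of its probability. So we may assume:

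(P3) The frequency of each of these events among the test edges is within $\beta$ of its probability for a uniform pair in $I_M\times J_M$.

*Step 3. Many edges are empty.* List all $2k$ ends of the test edges in order, and consider the paths of $T$ joining consecutive ones. We claim that more than $\gamma k$ of these paths contain an empty edge. Suppose not.

Let $u',v'$ be multipliers for (2). Put $g^*(i)=(u'_i-u_i)/\epsilon$ and $g^*(j)=(v_j-v'_j)/\epsilon$. The Karush-Kuhn-Tucker conditions become
$$g^*(i)-g^*(j)\le r_{ij}/\epsilon+h'(x_{ij}),\qquad\text{with equality if }x_{ij}>0.$$
Across a nonempty edge $e\in T$, the function $g^*-\varphi$ thus changes by at most $C|\Delta_e|$. Its total variation over the paths with no empty edge is at most $C\|\Delta\|$. By (11) this is at most $\gamma kH$ when $L$ is large.

Go through the $2k$ ends in order. Start a new run after each path that contains an empty edge, and whenever the variation accumulated in the current run exceeds $H$. This produces a simple $g$ with $|g-g^*|\le H$ at all ends of test edges. Since $x_{ij}\le a_i$, (P2) shows that

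$$(14)\qquad g(i)-g(j)\le4H\quad\text{for all but }\beta k\text{ test edges}.$$

At most $\nu\le\beta|M|/2$ edges of $M$ straddle a change of $g-\varphi$. By (P2), partners in $M$ therefore have $g$-values within $H$ of each other, except for a fraction $\beta$ of $M$.

Let $t$ be a median of $g$ on $I_M$, and let $P'$ refer to a uniform pair in $I_M\times J_M$. By (14) and (P3),
$$P'(g(i)>t+5H)\,P'(g(j)\le t+H)\le2\beta,$$
$$P'(g(i)\ge t)\,P'(g(j)<t-4H)\le2\beta.$$
Since $P'(g(j)\le t+H)\ge\frac12-\beta$, the first inequality gives $P'(g(i)>t+5H)\le5\beta$. The second gives $P'(g(j)<t-4H)\le4\beta$, and hence $P'(g(i)<t-5H)\le5\beta$.

By (P3), all but $11\beta k$ test rows satisfy $|g(i)-t|\le5H$. So at least $k-1-22\beta k-\nu>k/2$ pairs of consecutive test rows have $\varphi$-values within $10H$. This contradicts (P1) and proves the claim. In particular, more than $\gamma k/2$ edges are empty.

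*Step 4. The flow changes along long paths.* Put $m=\lceil Bk\rceil$ with $B$ so large that $m\ge k_1$, and let $K_1\ge1/\gamma_0$. Call a vertex *low* if it has fewer than $n/K_1$ neighbors in $G$.

Mark the ends of the first $m$ arrivals that are not low, and let $F'$ be the subtree they span. The subtree $F$ spanned by the ends of the test edges is a union of segments of $F'$. Each of these segments lies in at most two of the paths of Step 3 and shares no edge with the others. So more than $\gamma k/2$ of them contain an empty edge.

Put $\lambda=\theta_2/L$. We exclude segments of four kinds, and show that we may assume at most $\gamma k/16$ of each kind.

(i) *Segments in $F$ containing an edge with $\bar x_e<\lambda$.* The tree $F$ lies in the subtree spanned by the core ends of the first $k_1$ arrivals. By Lemmas 2(a) and 5(a), the expected number of such edges in that subtree is at most $C\lambda\sqrt{nk_1}\le C\theta_2k/\mu$. Take $\theta_2$ small.

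(ii) *Segments $Q$ for which the edges outside the first $m$ arrivals contribute more than $\lambda/2$ to $\iota(Q)$.* We may assume that the $m$th arrival occurs after time $m/(2n)$. By (7) these nonbasic edges have $r_e\ge cm/n$, so their total flow is at most $C(n/m)\,p\Delta$. Each contributes to at most two segments. By (11), the number of such segments is at most
$$\frac{Cn\,p\Delta}{m\lambda}\le\frac{CA^2k}{\eta\,\theta_2B}.$$
Take $B$ large.

(iii) *Segments whose interior contains the foot of a low end of one of the first $m$ arrivals.* Each low vertex is adjacent in $T$ to one of the first $n/K_1$ vertices of the opposite side. By (12) and the Cauchy-Schwarz inequality, the expected number of low vertices is at most $Cn/\sqrt{K_1}$. The expected number of such segments is thus at most $Cm/\sqrt{K_1}$. Take $K_1$ large.

(iv) *Segments shorter than $\lceil\theta_3L\rceil$.* Given $y$ and given which ends are low, the marks are independent, $K_1$-spread and independent of $T$. By Lemma 5(c) the expected number of such segments is at most $6+C'\theta_3B^{3/2}k$, where $C'$ depends on $K_1$. Take $\theta_3$ small.

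More than $\gamma k/4$ of the segments in $F$ containing an empty edge remain. On each of them the empty edge has $\Delta_e\le-\lambda$, and $\iota(Q)\le\lambda/2$. By (10), $|\Delta_e|\ge\lambda/2$ on every edge of the segment. Therefore
$$\|\Delta\|\ge\frac{\gamma k}4\cdot\theta_3L\cdot\frac\lambda2=\frac{\gamma\theta_2\theta_3}8\,k.$$
Since $k\ge\frac12A^{-4/5}\epsilon^{4/5}n$, this and Step 3 prove the lemma. $\square$
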